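# The Persistent Homology Dimension of an Arbitrary Distribution and Its Exact Link to Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

The growth rate of the minimum spanning tree of a sample, also called its persistent homology (PH) dimension, is a common estimator of intrinsic dimension in machine learning. Its guarantees require a density or Ahlfors regularity, and Steele's 1988 suggestion that it measures a dimension of singular distributions has lacked a general theorem. We provide one for every distribution on a bounded Polish metric space. First, we determine the expected weight of the tree at every sample size, up to constants that depend on neither the space nor the distribution. Second, whenever this weight grows polynomially, we identify its exponent from the Rényi spectrum. The resulting dimension can be far from both the box and the Hausdorff dimensions. Finally, we show that spanning trees bound the worst-case generalization gap of Lipschitz losses from above and below. When the PH dimension is finite and at least two, it gives the exact minimax exponent for learning the distribution in Wasserstein distance.

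## 1 Introduction

Minimum spanning trees (MSTs) have become a standard way to measure intrinsic dimension. They are applied to optimization trajectories [BLGS21, ADS+24], text embeddings [TKK+23] and self-supervised representations [MKO26]; see [BDH+25] for a survey.

The method starts from points $X_1,\dots,X_n$ drawn from a distribution $\mu$. It computes the *lifetime sum* $E_n^\alpha$, the sum of the $\alpha$-th powers of the edge lengths of their MST, usually with $\alpha=1$. A dimension $D$ is then obtained by fitting

$$E_n^\alpha\approx n^{1-\alpha/D}.\tag{1}$$

Steele [Ste88] proved (1) for densities on $\mathbb R^D$ and suggested that the MST should also measure the dimension of singular distributions. The result was extended to manifolds in [CH04]. The strongest answer we know of is due to Schweinhart [Sch20] and covers Ahlfors regular measures, for which *every* small ball of radius $r$ has mass of order $r^D$. In another direction, maximizing the lifetime sum over all finite subsets of a set recovers its upper box dimension [KLS06].

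These results leave two gaps. *(i)* Ahlfors regularity fails for very simple distributions, including stationary laws of stochastic gradient descent (SGD). Outside the regular case, the dimension defined by (1) has been studied numerically [AAF+20, JS20]. Heuristic arguments in physics predict a Rényi dimension [BP85, vdWJM92]. *(ii)* Trajectory-based generalization bounds such as [BLGS21] involve the box dimension, which random samples need not recover. The statistical meaning of the estimated number is therefore unclear.

A parallel literature studies the Wasserstein distance between $\mu$ and its empirical measure. Building on [Dud69], Weed and Bach [WB19] bound its rate above and below using two dimensions that need not agree. Boedihardjo [Boe25] characterizes the order-one distance, up to polylogarithmic factors, through optimal uniform quantization errors of $\mu$. We show that the MST of the sample determines this rate.

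**Contributions.** We address both gaps without any regularity or doubling assumption.

- **A finite-sample decomposition.** For every $\alpha>0$ and $n\ge2$, Theorem 3.1 shows, informally, that
$$\mathbb E[E_n^\alpha]\asymp\text{local term}+\text{skeleton term}.$$
Both terms are deterministic, and the constants depend only on $\alpha$.
- **The limit of the estimator.** Theorem 3.2 proves that a positive growth exponent in (1) is the inverse of the Rényi spectrum at $\alpha$, in expectation and almost surely. This confirms the prediction of [vdWJM92] in that regime.
- **Sharp generalization rates.** Theorem 4.1 gives two-sided, data-dependent bounds for Lipschitz losses. Theorem 4.2 gives exact Wasserstein exponents and a matching lower bound for all algorithms.

**Notation.** We write $A\lesssim B$ when $A\le CB$ for an absolute constant $C$, and $A\asymp B$ when both $A\lesssim B$ and $B\lesssim A$. The closed ball is $B(x,r)$, and $\nu f:=\int f\,d\nu$. The $p$-Wasserstein distance is $W_p$.

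## 2 Background on lifetime sums and dimensions

The following is our only standing assumption. The bound $1$ is a normalization.

**Assumption 2.1.** The support of $\mu$ is a complete separable metric space $(\mathcal X,d)$ with $0<\operatorname{diam}\mathcal X\le1$. The points $X_0,X_1,\dots$ are i.i.d. with law $\mu$.

**Lifetime sums.** For a nonempty finite family $A$ of points, let $E^\alpha(A)$ be the minimum of $\sum_{\{a,a'\}\in\mathcal T}d(a,a')^\alpha$ over spanning trees $\mathcal T$ of $A$. An MST attains this minimum for every $\alpha>0$. Following [Sch20], set $E_n^\alpha:=E^\alpha(X_1,\dots,X_n)$ and

$$e_\alpha(n):=\mathbb E[E_n^\alpha],\qquad \beta_\alpha:=\limsup_{n\to\infty}\frac{\log e_\alpha(n)}{\log n},\qquad \dim^\alpha_{\rm PH}(\mu):=\frac{\alpha}{1-\beta_\alpha}.$$

**Theorem 2.1 ([Sch20]).** *If $\mu$ is Ahlfors regular of dimension $D$ and $0<\alpha<D$, then $n^{\alpha/D-1}E_n^\alpha$ lies between two positive constants with probability tending to one.*

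**Local scales.** Write $v(x,r):=\mu(B(x,r))$. Define

$$\rho_k(x):=\min\{r\ge0:v(x,r)\ge1/k\},\qquad R_\alpha(k):=\int\rho_k^\alpha\,d\mu .$$

The nearest-neighbor moments are

$$\delta_\alpha(k):=\mathbb E\Big[\min_{1\le j\le k}d(X_0,X_j)^\alpha\Big]=\int\!\!\int_0^1\alpha r^{\alpha-1}(1-v(x,r))^k\,dr\,d\mu(x).\tag{2}$$

**Rényi dimensions.** For $q\in(0,1]$, let

$$Z_q(r):=\int v(x,r)^{q-1}d\mu(x),\qquad \tau(q):=\limsup_{r\to0}\frac{\log Z_q(r)}{\log(1/r)}\in[0,\infty].\tag{3}$$

The spectrum $\tau$ is nonincreasing, satisfies $\tau(1)=0$, and is convex by Hölder's inequality. The upper Rényi dimension of order $q<1$ is $D_q:=\tau(q)/(1-q)$.

If $\mathcal X$ is covered by $N$ sets of diameter at most $r$, then $\int v(x,r)^{-1}d\mu\le N$, so $Z_q(r)\le N^{1-q}$. Hence $D_q$ is at most the upper box dimension of $\mathcal X$.

## 3 Towards a description of lifetime sums without regularity

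We first determine the order of $e_\alpha(n)$ at each $n$, and then its growth exponent. Proofs are in Appendix A.

### 3.1 A two-term decomposition

**Definition 1.** A *$k$-skeleton* is a nonempty finite set $S\subset\mathcal X$ such that $d(x,S)\le6\rho_k(x)$ for all $x$, and every Voronoi cell of $S$ has mass at least $1/k$. Ties are broken by a fixed order.

Skeletons always exist (Lemma A.2). They are a variant of the density nets of [CDG06].

**Theorem 3.1.** *Let $\alpha>0$ and $n\ge2$, and let $S$ be any $n$-skeleton. With $\Lambda:=n\delta_\alpha(n)+E^\alpha(S)$,*

$$\frac{\Lambda}{21\cdot48^{\alpha}}\le e_\alpha(n)\le9\cdot48^\alpha\Lambda .$$

*If $\alpha\le1$, then for every $t>0$, with probability at least $1-2e^{-t}$,*

$$\tfrac14e_\alpha(n)-6t\le E_n^\alpha\le3e_\alpha(n)+12t.\tag{4}$$

The local term $n\delta_\alpha(n)$ depends only on masses of balls. The skeleton term records the gaps between well-sampled regions. Neither can be dropped:

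- For the uniform law on two points, the local term vanishes exponentially fast while $e_\alpha(n)$ does not.
- For the uniform law on $n^2$ points at mutual distance one, a single point is an $n$-skeleton while $e_\alpha(n)\asymp n$.

For $\alpha=1$, related comparisons between sampled and deterministic networks appear in approximation algorithms [ST08]. For $\alpha>1$, deleting vertices can greatly increase the cost of a tree. We handle this with the stability inequality of Lemma A.3.

### 3.2 Identifying the limit of the estimator

Define $q_\alpha:=\inf\{q\in(0,1]:\tau(q)<\alpha\}$.

**Theorem 3.2.** *Let $\alpha>0$.*

1. *We have $\max(\beta_\alpha,0)=q_\alpha$. Almost surely, $\limsup_n\log(1+E_n^\alpha)/\log n=q_\alpha$.*
2. *If $0<q_\alpha<1$ and $\tau$ is finite near $q_\alpha$, then $\tau(q_\alpha)=\alpha$ and $\dim^\alpha_{\rm PH}(\mu)=D_{q_\alpha}$.*
3. *If, in addition, the upper limit in (3) is a limit for $q$ near $q_\alpha$, then $\log E_n^\alpha/\log n\to q_\alpha$ almost surely.*

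When $\mathcal X$ has finite box dimension, part 2 applies whenever $\dim^\alpha_{\rm PH}(\mu)>\alpha$. The parameter $\alpha$ thus selects which Rényi dimension is estimated. The extra condition in part 3 holds for all self-similar measures, including those with overlaps, by [PS00] and (7) below.

The positive part in the first statement is necessary. Uniform laws on one interval and on two separated intervals share the spectrum $\tau(q)=1-q$, but have $\beta_2=-1$ and $\beta_2=0$ respectively. Theorem 3.1 still gives the order of $e_\alpha(n)$ in this regime.

### 3.3 Application to stationary SGD

Consider SGD with step size $1/2$ on the loss $\frac12\|\theta-z\|^2$, where $z\in\{0,1\}^s$ has independent Bernoulli$(u)$ coordinates and $0<u\le1/2$. The iteration is $\theta_{t+1}=(\theta_t+z_t)/2$. Its stationary law $\mu$ has independent Bernoulli$(u)$ binary digits and support $[0,1]^s$. Summing over dyadic cubes and using (7) gives, as a limit,

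$$\tau(q)=s\log_2\big(u^q+(1-u)^q\big).$$

For $s\ge4$, choose $u$ so that $u^{3/4}+(1-u)^{3/4}=2^{1/s}$. By Theorem 3.2, the estimator with $\alpha=1$, computed from independent draws of $\mu$, converges almost surely to $4$.

The box dimension of the support is $s$. The Hausdorff dimension of $\mu$ is $s$ times the binary entropy of $u$, which tends to $0$ because $u=O(s^{-4/3})$. The estimate therefore cannot in general stand in for either dimension. The next section shows what it does measure.

## 4 Reading the generalization error off the spanning tree

Let $\mu_n$ be the empirical measure of $X_1,\dots,X_n$. Proofs for this section are in Appendix B.

### 4.1 Data-dependent bounds for Lipschitz losses

The worst-case generalization gap over $1$-Lipschitz losses is

$$G_n:=\sup_{f\ 1\text{-Lipschitz}}(\mu f-\mu_nf)=W_1(\mu_n,\mu).$$

**Theorem 4.1.** *For $n\ge2$ and $J:=\lfloor\log_2n\rfloor$,*

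$$\max_{2\le k\le n}\frac{e_1(k)}{\sqrt{kn}}\ \lesssim\ \mathbb E[G_n]\ \lesssim\ \sum_{j=1}^J\frac{e_1(2^j)}{\sqrt{2^jn}}.\tag{5}$$

*There are absolute constants $c,C>0$ such that, for $\zeta\in(0,1)$, with probability at least $1-\zeta$,*

$$c\max_{1\le j\le J}\frac{E^1_{2^j}}{\sqrt{2^jn}}-C\sqrt{\frac{\log(4/\zeta)}n}\ \le\ G_n\ \le\ C\sum_{j=1}^J\frac{E^1_{2^j}}{\sqrt{2^jn}}+C\sqrt{\frac{\log(4/\zeta)}n}.$$

The two sides of (5) differ by a factor of at most $J$. If $e_1(k)\le C'(k/n)^qe_1(n)$ for some $q>1/2$ and all $k\le n$, they agree up to a constant depending on $C'$ and $q$. The expected gap is then comparable to the expected *average edge length* of the MST.

### 4.2 Exact rates for learning a distribution

We also ask whether any generative model can improve on the empirical measure. Define the local minimax risk

$$M_n(\mu):=\inf_{\hat\nu}\ \sup_{\mu/2\le\nu\le2\mu}\mathbb E_\nu[W_1(\hat\nu,\nu)].$$

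The supremum is over probability measures. The estimator sees $n$ independent draws from $\nu$ and is allowed to know $\mu$.

**Theorem 4.2.** *Let $p\ge1$ and $D:=\dim_{\rm PH}^p(\mu)$. If $D\ge2p$, then*

$$\limsup_{n\to\infty}\frac{\log\mathbb E[W_p^p(\mu_n,\mu)]}{\log n}=-\frac pD .$$

*If $D<2p$, this upper limit is at most $-1/2$, with equality for $p=1$. Moreover, if $p=1$ and $2\le D<\infty$, then*

$$\limsup_{n\to\infty}\frac{\log M_n(\mu)}{\log n}=-\frac1D .$$

In particular, the exponent of $\mathbb E[G_n]$ is $-1/\max\{2,\dim^1_{\rm PH}(\mu)\}$ for every $\mu$. In Section 3.3 it equals $-1/4$ in every ambient dimension $s\ge4$.

## 5 Conclusion

We determined the order of the expected lifetime sum for arbitrary distributions and identified its growth exponent through the Rényi spectrum. The same exponent governs generalization for Lipschitz losses and the local minimax rate of distribution learning.

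**Limitations and future works.** We treat independent samples and homology in degree zero. The deviation bound (4) is proved only for $\alpha\le1$, the range used in [ADS+24]. For $p>1$ and $D<2p$, we give only an upper bound on the Wasserstein exponent.

## A Proofs for Section 3

We begin by comparing the MST with nearest-neighbor distances. The upper bound uses the sequential tree of [Ste89].

**Lemma A.1.** *For $n\ge2$, we have $R_\alpha(n)\le4\delta_\alpha(n)$ and $n\delta_\alpha(n)\le2e_\alpha(n)$. Moreover,*

$$E_n^\alpha\le U_n:=\sum_{k=1}^{n-1}d(X_{k+1},\{X_1,\dots,X_k\})^\alpha,\qquad \mathbb E[U_n]=\sum_{k=1}^{n-1}\delta_\alpha(k).$$

*Proof.* If $r<\rho_n(x)$, then $(1-v(x,r))^n\ge(1-1/n)^n\ge1/4$, so (2) gives the first claim. Each point meets an MST edge at least as long as its nearest-neighbor distance, and each edge has two endpoints. Thus $2e_\alpha(n)\ge n\delta_\alpha(n-1)\ge n\delta_\alpha(n)$. Joining each point to its nearest predecessor gives a spanning tree of cost $U_n$. ∎

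### A.1 Proof of Theorem 3.1

**Lemma A.2.** *For every $k\ge2$, a $k$-skeleton exists. Every $k$-skeleton $S$ satisfies $\int d(x,S)^\alpha d\mu\le4\cdot6^\alpha\delta_\alpha(k)$.*

*Proof.* Write $\rho=\rho_k$. Initialize $S$ as the set of atoms of mass at least $1/k$; $\rho$ vanishes on these. Put $V(S):=\{x:d(x,S)>6\rho(x)\}$, with $d(x,\emptyset)=\infty$.

We claim that $\inf_{V(S)}\rho>0$. Otherwise, take $x_j\in V(S)$ with $\rho(x_j)\to0$. The balls $B(x_j,\rho(x_j))$ have mass at least $1/k$, so some point $a$ lies in infinitely many of them. Along these indices $v(a,2\rho(x_j))\ge1/k$. Hence $\mu(\{a\})\ge1/k$ and $a\in S$, contradicting $x_j\in V(S)$.

While $V(S)\ne\emptyset$, add to $S$ a point $c\in V(S)$ with $\rho(c)\le2\inf_{V(S)}\rho$. The set $V(S)$ only shrinks. If $c'$ is added after $c$, then $\rho(c)\le2\rho(c')$ and $d(c,c')>6\rho(c')$. Distinct points of $S$ therefore satisfy

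$$d(c,c')>3\max(\rho(c),\rho(c')).$$

It follows that the Voronoi cell of $c$ contains $B(c,\rho(c))$ and has mass at least $1/k$. The procedure thus stops with at most $k$ points, and its output is a skeleton. The integral bound follows from Lemma A.1. ∎

**Lemma A.3.** *For nonempty finite families $A,B$, set $H(A,B):=\sum_{a\in A}d(a,B)^\alpha+\sum_{b\in B}d(b,A)^\alpha$. Then*

$$E^\alpha(B)\le4^\alpha\big(E^\alpha(A)+H(A,B)\big).$$

*Proof.* Let $f:A\to B$ and $g:B\to A$ be nearest-point maps. Root an MST of $A$. For each vertex $a$ with parent $a'$, join $f(a)$ to $f(a')$. This edge has length at most

$$d(a,B)+d(a,a')+d(a',B)\le2d(a,a')+2d(a,B).$$

Also join each $b\in B$ to $f(g(b))$, by an edge of length at most $2d(b,A)$. The resulting graph on $B$ is connected. Sum its edge costs using $(2x+2y)^\alpha\le4^\alpha(x^\alpha+y^\alpha)$. Each $a$ is charged at most once, as a child. ∎

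**Proof of Theorem 3.1.** Let $X=(X_1,\dots,X_n)$. For $x$ in the cell of $c\in S$, we have $d(c,X)\le d(x,S)+d(x,X)$. Since each cell has mass at least $1/n$,

$$\sum_{c\in S}d(c,X)^\alpha\le2^\alpha n\int\big(d(x,S)^\alpha+d(x,X)^\alpha\big)d\mu(x).$$

Lemma A.2 then gives

$$\mathbb E[H(S,X)]\le(4\cdot12^\alpha+2^\alpha+4\cdot6^\alpha)\,n\delta_\alpha(n)\le9\cdot12^\alpha n\delta_\alpha(n).$$

Lemma A.3 with $(A,B)=(S,X)$ yields the upper bound. With $(A,B)=(X,S)$ and $n\delta_\alpha(n)\le2e_\alpha(n)$, it yields $\Lambda\le(2+4^\alpha+18\cdot48^\alpha)e_\alpha(n)$, which proves the lower bound.

For (4), we use the following case of the main inequality of [MR06]. Let $F\ge0$ be a function of independent variables, and let $F_i$ be its infimum over the $i$-th variable. If $F-F_i\le1$ for all $i$ and $\sum_i(F-F_i)\le2F$, then

$$\mathbb P(|F-\mathbb EF|\ge u)\le2\exp\Big(-\frac{u^2}{4(\mathbb EF+u)}\Big).$$

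Let $F$ be the maximum of $E^\alpha(Y)$ over nonempty subfamilies $Y$ of $X$. For $\alpha\le1$, $d^\alpha$ is a metric. Traversing each MST edge twice and skipping the points outside $Y$ shows that $E_n^\alpha\le F\le2E_n^\alpha$.

Adding a point cannot decrease $F$, and duplicating a point leaves it unchanged. Thus $F_i$ is the value of $F$ with $X_i$ deleted. Suppose $F>0$ and let $Y$ be a maximizer. Then $F-F_i=0$ for indices outside $Y$. For indices in $Y$, we have $F-F_i\le d(X_i,Y\setminus X_i)^\alpha\le1$. These nearest-neighbor costs sum to at most $2E^\alpha(Y)=2F$. Taking $u=\mathbb EF/2+12t$ proves (4). ∎

### A.2 Proof of Theorem 3.2

Constants in this subsection may depend on $\mu$ and on the exponents.

**Lemma A.4.** *If $q_\alpha<q<1$, then $\delta_\alpha(k)=O(k^{q-1})$. If $0<q<q_\alpha$, then $k^{1-q}R_\alpha(k)$ is unbounded.*

*Proof.* Since $(1-v)^k\le e^{-kv}\le(kv)^{q-1}$, formula (2) gives

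$$\delta_\alpha(k)\le k^{q-1}\int_0^1\alpha r^{\alpha-1}Z_q(r)\,dr.\tag{6}$$

For $q>q_\alpha$ the integral is finite, because $\tau(q)<\alpha$ and $Z_q$ is nonincreasing.

Conversely, suppose that $R_\alpha(k)\le Ck^{q-1}$ for all $k$, with $q\in(0,1)$. Put $Y:=1/v(X_0,r)$. The events $\{Y>k\}$ and $\{\rho_k(X_0)>r\}$ coincide. By Markov's inequality,

$$\mathbb P(Y>y)\le2Cr^{-\alpha}y^{q-1}\qquad(y\ge1).$$

Fix $q'\in(q,1)$ and integrate this tail beyond $y_0:=r^{-\alpha/(1-q)}$. We obtain $Z_{q'}(r)=\mathbb E[Y^{1-q'}]\le C'y_0^{1-q'}$. Therefore $\tau(q')\le\alpha(1-q')/(1-q)<\alpha$ for all such $q'$, so $q_\alpha\le q$. ∎

**Lemma A.5.** *Let $N,K\ge2$ be integers with $R:=R_\alpha(K)>0$. Then*

$$\mathbb P\Big(\min_{N\le n\le2N}E_n^\alpha<\frac{NR}4\Big)\le\frac{8N}K+\frac{16}{NR}.$$

*Proof.* The weights $w_i:=\rho_K(X_i)^\alpha$, $1\le i\le N$, are independent, lie in $[0,1]$ and have mean $R$. By Chebyshev's inequality, their sum is at least $3NR/4$ except with probability at most $16/(NR)$.

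Call $i$ bad if $d(X_i,X_j)<\rho_K(X_i)$ for some $j\ne i$ with $1\le j\le2N$. The open ball involved has mass at most $1/K$, so this has conditional probability at most $2N/K$ given $X_i$. By Markov's inequality, the bad weights sum to at most $NR/4$ except with probability at most $8N/K$.

Outside both exceptional events, the remaining weights sum to at least $NR/2$. For $N\le n\le2N$, each remaining point $X_i$ meets an MST edge of cost at least $w_i$. Each edge is counted at most twice. ∎

**Proof of Theorem 3.2.** *Part 1.* For $q_\alpha<q<1$, Lemmas A.1 and A.4 give $e_\alpha(n)\le\mathbb E[U_n]=O(n^q)$. Since $U_n$ is nondecreasing, Markov's inequality and Borel–Cantelli along $n=2^j$ give $U_n=O(n^{q+\varepsilon})$ almost surely for every $\varepsilon>0$. This proves both upper bounds, which are trivial if $q_\alpha=1$.

The lower bounds are trivial if $q_\alpha=0$. Otherwise, $e_\alpha(n)\ge nR_\alpha(n)/8$ and Lemma A.4 give $\beta_\alpha\ge q_\alpha$. Next, fix $0<\varepsilon<q_\alpha/2$ and choose $K_j\ge2^j$ with $R_\alpha(K_j)\ge K_j^{q_\alpha-1-\varepsilon}$. For $N_j:=\lceil K_j^{1-\varepsilon}\rceil$, the failure probabilities in Lemma A.5 are summable. Almost surely, $E^\alpha_{N_j}\ge N_j^{q_\alpha-2\varepsilon}/4$ for all large $j$. Let $\varepsilon\to0$.

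*Part 2.* A finite convex function is continuous on an open interval, so $\tau(q_\alpha)=\alpha$. Hence $\alpha/(1-\beta_\alpha)=\tau(q_\alpha)/(1-q_\alpha)$.

*Part 3.* We use the tilting argument behind the Gärtner–Ellis theorem. Take $q$ near $q_\alpha$ at which $\tau$ is differentiable, and set $a:=-\tau'(q)$. Convexity and $\tau(1)=0$ give $a\ge\tau(q)/(1-q)\ge\alpha/2$.

Fix $0<\eta<a$. For $h>0$, the contributions to $Z_q(r)$ of the sets $\{v>r^{a-\eta}\}$ and $\{v<r^{a+\eta}\}$ are at most

$$r^{-h(a-\eta)}Z_{q+h}(r)\qquad\text{and}\qquad r^{h(a+\eta)}Z_{q-h}(r).$$

Since $\tau(q\pm h)=\tau(q)\mp ah+o(h)$, both are $O(r^{-\tau(q)+h\eta/2})$ for a small fixed $h$. They are negligible compared with $Z_q(r)=r^{-\tau(q)+o(1)}$. On the remaining set, $v^{q-1}\le r^{-(1-q)(a+\eta)}$. Consequently,

$$\mu\{x:v(x,r)\le r^{a-\eta}\}\ge r^{(1-q)(a+\eta)-\tau(q)+o(1)}.$$

Given a large $K$, choose $r$ with $r^{a-\eta}=1/(2K)$. Then $\rho_K>r$ on this set. Letting $K\to\infty$ and then $\eta\to0$,

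$$\liminf_{K\to\infty}\frac{\log R_\alpha(K)}{\log K}\ge q-1-\frac{\alpha-\tau(q)}a .$$

As $q\to q_\alpha$ through points of differentiability, the right side tends to $q_\alpha-1$.

Finally, apply Lemma A.5 with $N=2^j$ and $K=\lceil N^{1+\varepsilon}\rceil$, where $0<\varepsilon<q_\alpha/2$. For large $j$ we have $NR_\alpha(K)\ge N^{q_\alpha-2\varepsilon}$, so the failure probabilities are summable. Thus $\liminf_n\log E_n^\alpha/\log n\ge q_\alpha-2\varepsilon$ almost surely. Together with part 1, this proves the claim. ∎

### A.3 Balls and grids

We recall a known comparison (see [BGT01]). Let $Q$ range over the half-open grid cubes of side $r$ in $\mathbb R^s$, and let $0<q<1$. Then

$$Z_q(\sqrt s\,r)\le\sum_Q\mu(Q)^q\le C_{s,q}Z_q(r).\tag{7}$$

The first inequality holds because $Q\subset B(x,\sqrt s\,r)$ for $x\in Q$.

For the second, let $Q^*$ be the union of $Q$ and its neighbors, so that $B(x,r)\subset Q^*$ for $x\in Q$. Choose $L$ with $L^q=2\cdot3^s$. Since $\sum_Q\mu(Q^*)^q\le3^s\sum_Q\mu(Q)^q$, cubes with $\mu(Q^*)>L\mu(Q)$ contribute at most half of the middle sum. Every other cube contributes at least $L^{q-1}\mu(Q)^q$ to $Z_q(r)$.

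## B Proofs for Section 4

### B.1 Two lemmas

The first lemma follows the multiscale method of [Dud69, WB19]. Our partitions are indexed by mass rather than diameter, and need not be nested.

**Lemma B.1.** *For $p\ge1$, $n\ge2$ and $J=\lfloor\log_2n\rfloor$,*

$$\big(\mathbb E[W_p^p(\mu_n,\mu)]\big)^{1/p}\lesssim\sum_{j=0}^J\Big(\sqrt{2^j/n}\;\delta_p(2^j)\Big)^{1/p}.$$

*Proof.* For $j\ge1$, fix a $2^j$-skeleton. Let $\Pi_j(x,\cdot)$ be $\mu$ conditioned on the cell of $x$, and let $\Pi_0(x,\cdot):=\mu$. These Markov kernels preserve $\mu$. Set $c_j(x):=\int d(x,y)^p\,\Pi_j(x,dy)$. Passing through the cell center and using Lemma A.2 gives

$$\mu c_j\le4\cdot12^p\delta_p(2^j).$$

This also holds for $j=0$, where $\mu c_0=\delta_p(1)$.

For a signed measure $\sigma$ of total mass zero, put $T(\sigma):=W_p(\sigma^+,\sigma^-)$. Adding a common nonnegative measure to both arguments cannot increase $W_p$. The measures $\sigma^\pm\Pi_j$ equal $(\sigma\Pi_j)^\pm$ plus such a common measure. The triangle inequality therefore gives

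$$T(\sigma)\le T(\sigma\Pi_j)+2\Big(\int c_j\,d|\sigma|\Big)^{1/p}.$$

Let $\sigma_{J+1}:=\mu_n-\mu$ and $\sigma_j:=\sigma_{j+1}\Pi_j$. Since $\sigma_0=0$,

$$W_p(\mu_n,\mu)\le T(\sigma_{J+1})\le2\sum_{j=0}^J\Big(\int c_j\,d|\sigma_{j+1}|\Big)^{1/p}.$$

For $j<J$, the $\mu$-density of $\mu_n\Pi_J\cdots\Pi_{j+1}$ is an average of $n$ i.i.d. random densities. Each has mean one and is bounded by $2^{j+1}$, because the cells have mass at least $2^{-j-1}$. Bounding the variance pointwise gives

$$\mathbb E\int c_j\,d|\sigma_{j+1}|\le\sqrt{2^{j+1}/n}\;\mu c_j .$$

For $j=J$, the same holds with an extra factor $2$, since $|\sigma_{J+1}|\le\mu_n+\mu$ and $2^{J+1}>n$. Minkowski's inequality finishes the proof. ∎

The second lemma supplies the test functions for both lower bounds. From here on, $\delta:=\delta_1$.

**Lemma B.2.** *Let $k,m\ge1$ satisfy $\delta(m)\le\delta(k)/8$. There are nonnegative functions $\phi_0,\dots,\phi_k$ such that the sets $\{\phi_i>0\}$ are disjoint, every sum $\sum_i\pm\phi_i$ is $1$-Lipschitz, and*

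$$\sum_{i=0}^kg_i\ge\frac{k\delta(k)}8,\qquad\text{where }g_i:=\mathbb E\Big[\max_{1\le j\le m}\phi_i(X_j)\Big]-\mu\phi_i\ge0 .$$

*Proof.* We first show that $\delta(k+1)\ge\delta(k)/2$. In a triangle with sides $a\le b\le c$, the nearest-neighbor distances sum to $2a+b\ge(a+b+c)/2$. Taking expectations gives $\delta(2)\ge\delta(1)/2>0$. By (2) and Cauchy–Schwarz, $\delta$ is log-convex, so the ratios $\delta(k+1)/\delta(k)$ are nondecreasing.

Draw $Y_0,\dots,Y_k$ independently from $\mu$, and set

$$r_i:=\tfrac12\min_{j\ne i}d(Y_i,Y_j),\qquad\phi_i(x):=(r_i-d(x,Y_i))_+ .$$

For $i\ne j$ we have $r_i+r_j\le d(Y_i,Y_j)$, so the positivity sets are disjoint. If $\phi_i(x)>0$ and $\phi_j(y)>0$, the same inequality gives $\phi_i(x)+\phi_j(y)\le d(x,y)$. This proves the Lipschitz property.

Averaging also over the points $Y_i$, we have $\mathbb E\max_{j\le m}\phi_i(X_j)\ge\delta(k)/2-\delta(m)$ and

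$$\mathbb E\phi_i(X_1)\le\tfrac12\mathbb E\big(2r_i-d(X_1,Y_i)\big)_+=\tfrac12\big(\delta(k)-\delta(k+1)\big)\le\tfrac14\delta(k).$$

Thus $\mathbb Eg_i\ge\delta(k)/8$ for each $i$, and some realization of the $Y_i$ has the required property. ∎

In particular, any two probability measures satisfy

$$W_1(\nu,\nu')\ge\sum_i|\nu\phi_i-\nu'\phi_i|.\tag{8}$$

### B.2 Proof of Theorem 4.1

*Upper bound in (5).* Apply Lemma B.1 with $p=1$. Then use $\delta(1)=e_1(2)$ and $\delta(2^j)\le2e_1(2^j)/2^j$ for $j\ge1$.

*Lower bound in (5).* Let $k\in\{1,\dots,n\}$ maximize $\sqrt k\,\delta(k)$, and call the maximum $A$. Lemma A.1 gives $e_1(l)\le2A\sqrt l$ for all $l\le n$. It suffices to prove $\mathbb E[G_n]\gtrsim A/\sqrt n$.

Suppose first that $64k>n$. Conditional Jensen's inequality gives $n\mathbb E[G_n]\ge k\mathbb E[G_k]$. Testing $G_k$ with the distance to $\{X_1,\dots,X_k\}$ gives $\mathbb E[G_k]\ge\delta(k)$. Hence $\mathbb E[G_n]\ge A/(8\sqrt n)$.

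Otherwise, put $m:=64k\le n$. Maximality gives $\delta(m)\le\delta(k)/8$, so Lemma B.2 applies. Let $(X_j')$ be an independent copy of the sample, and set $\xi_{ij}:=\phi_i(X_j)-\phi_i(X_j')$. By symmetrization and Khintchine's inequality,

$$n\,\mathbb E|\mu_n\phi_i-\mu\phi_i|\ge\frac1{2\sqrt2}\,\mathbb E\Big(\sum_{j=1}^n\xi_{ij}^2\Big)^{1/2}.$$

Form $L:=\lfloor n/m\rfloor\ge n/(2m)$ disjoint blocks of $m$ indices. In each block, $\mathbb E\max_j|\xi_{ij}|\ge g_i$, as one sees by evaluating at an index that maximizes $\phi_i(X_j)$. By convexity of the Euclidean norm, the expectation on the right of the display is at least $\sqrt L\,g_i$. Now (8) gives

$$\mathbb E[G_n]\ge\frac1{4\sqrt{mn}}\cdot\frac{k\delta(k)}8=\frac A{256\sqrt n}.$$

*High probability.* Set $t:=\log(4/\zeta)>1$. By the bounded differences inequality, $|G_n-\mathbb EG_n|\le\sqrt{t/(2n)}$ except with probability at most $2e^{-t}$.

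Apply (4) at each sample size $2^j$, $1\le j\le J$, with parameter $t+j$. The total failure probability is again at most $2e^{-t}$. Both $E^1_{2^j}$ and its mean are at most $2^j$, so the additive errors in (4) can be replaced by $O(\min(2^j,t+j))$. Since

$$\sum_{j\ge1}2^{-j/2}\min(2^j,t+j)\lesssim\sqrt t,$$

substitution in (5) completes the proof. ∎

### B.3 Proof of Theorem 4.2

*The empirical measure.* By Theorem 3.2, $D\ge2p$ is equivalent to $q_p\ge1/2$, and in that case $p/D=1-q_p$.

For $\max(q_p,1/2)<q<1$, Lemmas A.4 and B.1 give $\mathbb E[W_p^p(\mu_n,\mu)]=O(n^{q-1})$. This proves the upper bounds, the case $q_p=1$ being trivial.

Conversely, any coupling moves each $x$ by at least its distance to the sample. Hence $\mathbb E[W_p^p(\mu_n,\mu)]\ge\delta_p(n)\ge R_p(n)/4$, and Lemma A.4 gives the matching exponent when $q_p\ge1/2$. For $p=1$, the term $k=2$ in (5) also gives a lower bound of order $n^{-1/2}$.

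*Minimax upper bound.* Let $p=1$ and $2\le D<\infty$. If $\mu/2\le\nu\le2\mu$, then $Z_q(r)$ for $\nu$ is at most four times its value for $\mu$. By (6), the preceding upper bound is uniform over such $\nu$.

*Minimax lower bound.* We use Assouad's method. Take $k,m$ and $\phi_i$ as in Lemma B.2. Let $X^{(i)}$ be the first of $X_1,\dots,X_m$ that maximizes $\phi_i$, and define

$$\lambda_i:=\frac1{2m}\,\mathbb P\big(X^{(i)}\in\cdot\,,\ \phi_i(X^{(i)})>0\big),\qquad u_i:=\lambda_i(\mathcal X)\le\frac1{2m}.$$

A union bound gives $\lambda_i\le\mu/2$. These measures live on disjoint sets, so $\sum_i\lambda_i\le\mu/2$. For $\omega\in\{0,1\}^{k+1}$, the measure

$$\nu_\omega:=\mu+\sum_i\omega_i(\lambda_i-u_i\mu)$$

is therefore a probability measure between $\mu/2$ and $3\mu/2$.

Suppose that $\omega$ and $\omega'$ differ only in coordinate $i$. Then

$$|\nu_\omega\phi_i-\nu_{\omega'}\phi_i|\ge\frac{g_i}{2m},\qquad \mathrm{KL}(\nu_{\omega'}|\nu_\omega)\le\chi^2(\nu_{\omega'}|\nu_\omega)\le2\int\Big(\frac{d\lambda_i}{d\mu}\Big)^2d\mu\le u_i .$$

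By Pinsker's inequality, the two laws of an $m$-sample are at total variation distance at most $1/2$. For any estimator $\hat\nu$, the expected error in estimating $\nu\phi_i$, averaged over these two laws, is thus at least $g_i/(8m)$. Averaging over $\omega$ and using (8) gives

$$M_m(\mu)\ge\frac{k\delta(k)}{64m}.\tag{9}$$

It remains to choose $k$ and $m$. By Lemmas A.1 and A.4, $\limsup_k\log\delta(k)/\log k=-1/D$. Fix $\gamma>1/D$ and put $\kappa:=1/(2D)$, so that $k^\kappa\delta(k)\to0$. There are arbitrarily large $k_0$ with $\delta(k_0)\ge k_0^{-\gamma}$. For each of them, let $k$ maximize $k^\kappa\delta(k)$ over $k\ge k_0$. Then

$$\delta(k)\ge k_0^{\kappa-\gamma}k^{-\kappa}\ge k^{-\gamma},$$

and $m:=\lceil8^{1/\kappa}\rceil k$ satisfies $\delta(m)\le\delta(k)/8$. By (9), $M_m(\mu)\ge c_Dm^{-\gamma}$ for infinitely many $m$, with $c_D>0$. Letting $\gamma\downarrow1/D$ concludes the proof. ∎
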